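# A Tight Memory–Rate Trade-off for Label-Free Linear Time-Invariant Methods With One Broadcast Over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FRSD method solves smooth, strongly convex consensus problems over directed graphs using row-stochastic weights. Each agent stores two decision-sized vectors and broadcasts one, whereas gradient tracking broadcasts two. We determine what this saving costs in terms of the imbalance $K=1/(n\pi_{\min})$, where $\pi$ is the Perron vector of the weights.

Consider stable linear time-invariant methods that broadcast one vector, receive only its weighted average, store $d$ vectors, and are tuned from $\pi$ and the local weights but not from agent labels. For condition number at least 2, every such method asymptotically needs $\Omega(K^{1/d})$ iterations per digit on some 28-agent network with bounded mixing time. For every $d\ge2$, an extension of FRSD attains this order in $K$ on all strongly connected networks. FRSD itself, given the exact $\pi$, needs $\Omega(K)$, so its memory budget permits a quadratic improvement and, in this class, no more. On bounded-degree graphs with uniform weights the lower bound becomes $2^{\Omega(n/d)}/O(n)$, while gradient tracking needs only $\mathrm{poly}(n)$ iterations per digit.

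## 1 Introduction

In consensus optimization, $n$ agents with private costs $f_i:\mathbb R^p\to\mathbb R$ communicate with their neighbors to find
$$x^*=\arg\min_x\ \bar f(x),\qquad \bar f=\frac1n\sum_{i=1}^n f_i .$$
We review the relevant work on undirected networks first, and then turn to directed ones.

On undirected networks, linear convergence is obtained both by EXTRA [2], which transmits one vector per iteration, and by gradient tracking [3], which transmits two. Sundararajan, Van Scoy and Lessard [4] showed that linear time-invariant methods with identical agents must store at least two vectors, and classified those that store two.

On directed networks, Push-DIGing [3] and $\mathcal{AB}$/Push-Pull [5, 6] use column-stochastic weights, which require knowledge of out-degrees. Row-stochastic methods [7, 8] avoid this requirement by dividing each gradient by an estimate of the agent's Perron entry $\pi_i$. These methods broadcast both an iterate and a gradient tracker. Ghaderyan, Aybat, Aguiar and Lobo Pereira [1] introduced FRSD, in which tracking is implicit. It reduces the broadcast from $2p+n$ to $p+n$ numbers and stores $2p+n$ numbers. Its analysis allows a step size of order at most $\pi_{\min}/L$. They also proposed a variant, FRSD-CS, without analysis.

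The entry $\pi_{\min}$ can be exponentially small in $n$, so its effect on the rate matters. The closest lower bounds we know are those of Liang et al. [9, 10], for non-convex problems and linear-spanning algorithms. They are logarithmic in the imbalance, and methods with inner gossip loops nearly attain them. They do not depend on memory or on the number of broadcast vectors, and so cannot show whether implicit tracking has a cost.

*Contributions:* For an asymptotic linear rate $\rho$, call $T=1/(1-\rho)$ the *time constant*. Let $\kappa=L/\mu$, and let $\tau$ bound the mixing time. Our lower bounds assume $\kappa\ge2$. They concern stable linear time-invariant methods that are given $\pi$, broadcast one vector, receive its weighted average and store $d$ vectors (Definitions 1 and 2).

1. If the tuning does not use agent labels, then $T\ge K^{1/d}/200$ on some 28-agent network with $\tau=O(1)$ (Theorem 2).
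2. For $d\ge 2$, a new method, FRSD-$d$, achieves $T=O(d^2\kappa^2\tau K^{1/d})$ for all smooth, strongly convex costs (Theorem 1). Thus the exponent $1/d$ is optimal. FRSD and FRSD-CS, given $\pi$, have worst-case $T=\Omega(K)$ for every choice of their parameters (Proposition 2).
3. On graphs of in-degree 85 with uniform weights, label-free methods have worst-case $T\ge 2^{\Omega(n/d)}/O(n)$ (Theorem 3). Gradient tracking achieves $T=O(\kappa^2n^5)$ on the same graphs (Proposition 1).
4. If the tuning uses labels and $\pi$, but not the weights, then the worst case is still $T=\Omega(K^{1/(4d)}/d)$ (Proposition 3).

Two tools are borrowed. The upper bounds use a small-gain argument in exponentially weighted norms, as in [3]. Lemma 4 adapts Tannenbaum's gain-margin argument [11], which was applied to centralized optimization in [12, 13].

*Notation:* $\|\cdot\|$ is the Euclidean norm of a vector, and $\|\cdot\|_\infty$ is the maximum absolute row sum of a matrix. The symbol $z$ denotes both a complex variable and the forward shift of sequences. Throughout, $s=z-1$. Matrices act on stacked local vectors coordinate by coordinate.

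## 2 Design, Comparison and Analysis of One-Broadcast Methods

Agent $i$ gives weight $r_{ij}$ to agent $j$. The matrix $R=[r_{ij}]$ is row-stochastic, with $\pi^\top R=\pi^\top$ and $\mathbf 1^\top\pi=1$.

**Assumption 1.** The graph of $R$ is strongly connected and $r_{ii}>0$ for all $i$. The agents know $K\ge1$ and an integer $\tau\ge1$ such that
$$n\pi_{\min}\ge 1/K,\qquad \|R^\tau-\mathbf 1\pi^\top\|_\infty\le\tfrac12 .$$

**Assumption 2.** Every $f_i$ is $L$-smooth and $\mu$-strongly convex.

**Definition 1.** A *one-broadcast method with $d$ stored vectors* keeps, for each coordinate, a state $\xi_i\in\mathbb R^d$ and performs
$$
\begin{aligned}
m_i&=C_i\xi_i+o_i\nabla f_i(x_i),&\qquad \bar m_i&=\textstyle\sum_jr_{ij}m_j,\\
x_i&=C_i'\xi_i+o_i'\bar m_i,& \xi_i^+&=F_i\xi_i+B_i\bar m_i+B_i'\nabla f_i(x_i).
\end{aligned}\tag{1}
$$
The coefficients are real and constant in time. They satisfy $o_io_i'=0$, so that the gradient is evaluated either before or after the broadcast.

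The method is *label-free* if the coefficients of agent $i$ are an arbitrary common function of $\pi_i$, $r_{ii}$, the multiset of weights in row $i$, the multiset of entries of $\pi$, and $n,K,\tau,\mu,L$.

**Definition 2.** The method *has rate* $\rho\in[0,1)$ *on* $R$ if, for all scalar costs $f_i(x)=h_ix^2/2-b_ix$ with $h_i\in[\mu,L]$:

- (i) the closed-loop state matrix has no eigenvalue of modulus greater than 1;
- (ii) from $\xi(0)=0$, every agent satisfies $\limsup_k|x_i(k)-x^*|^{1/k}\le\rho$.

Condition (i) only excludes exponential growth of rounding errors.

### 2.1 FRSD-$d$ Algorithm

For $d\ge2$, set
$$\varepsilon=K^{-1/d},\quad a=\frac1{80d\tau},\quad\theta=\varepsilon a,\quad\omega_0=\frac{\theta}{100d\kappa L},\quad\gamma=\frac{\omega_0\varepsilon^{d-2}}a .\tag{2}$$

**Algorithm 1 (FRSD-$d$).** Choose $x_i(0)$ arbitrarily. Set $y_i(-1)=w_i^1(0)=\dots=w_i^{d-2}(0)=0$, and let $v_i(0)\in\mathbb R^n$ be the $i$-th unit vector. All agents start as *heavy*. At iteration $k$, agent $i$ does the following.

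1. Broadcast $x_i(k)$ and $v_i(k)$. Set $v_i(k+1)=\sum_jr_{ij}v_j(k)$ and $\hat\pi_i=[v_i(k)]_i$.
2. Become *light* if $n\hat\pi_i<\varepsilon/10$ and *heavy* if $n\hat\pi_i>\varepsilon/5$. Otherwise keep the current type. Set $\theta_i=a$ if heavy and $\theta_i=\theta$ if light, and put $c_i=\theta_i/(1-\theta_i)$.
3. Compute
$$e_i=x_i(k)-\sum_jr_{ij}x_j(k),\qquad y_i(k)=y_i(k-1)+e_i,$$
$$u_i^0=-e_i-c_i\Big(y_i(k)+\frac{\gamma\nabla f_i(x_i(k))}{n\hat\pi_i}\Big).$$
4. For $j=1,\dots,d-2$, compute
$$u_i^j=u_i^{j-1}+w_i^j(k),\qquad w_i^j(k+1)=(1-\theta)w_i^j(k)+(a-\theta)u_i^{j-1}.$$
5. Set $x_i(k+1)=x_i(k)+u_i^{d-2}$.

Each agent broadcasts $p+n$ numbers and keeps $dp+n$ numbers between iterations. Each stage of step 4 is a momentum filter of the kind used in [15].

The *stationary version* of a method replaces $\hat\pi_i$ by its limit $\pi_i$. The stationary version of Algorithm 1 is a label-free method of the form (1).

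### 2.2 Related Methods

The stationary versions of FRSD and FRSD-CS are
$$y_i(k)=y_i(k-1)+\beta e_i(k),\qquad x_i(k+1)=\sum_jr_{ij}x_j(k)-\alpha_i\Big(y_i(k)+\frac{\nabla f_i(x_i(k))}{\pi_i}\Big),\tag{3}$$
with $\alpha_i=\alpha$ and $\alpha_i=\alpha\pi_i$, respectively. After rescaling $y$, FRSD-2 is (3) with two step sizes whose ratio is about $\sqrt K$.

The stationary version of FROST [8], with step sizes $\alpha_i=\alpha\pi_i$, can be written as
$$x(k+1)=Rx(k)-\alpha q(k),\qquad q(k+1)=\Pi R\Pi^{-1}q(k)+\nabla f(x(k+1))-\nabla f(x(k)).\tag{4}$$
Here $\Pi=\operatorname{diag}(\pi)$, $\nabla f$ stacks the local gradients, and $q(0)=\nabla f(x(0))$. Agent $i$ broadcasts $x_i$ and $q_i/\pi_i$. This link between FROST and $\mathcal{AB}$ appears in [14].

| Method | Memory | Broadcast | Worst-case $T$ |
|---|---|---|---|
| FRSD, FRSD-CS | $2p+n$ | $p+n$ | $\Omega(K)$ |
| FRSD-2 | $2p+n$ | $p+n$ | $O(K^{1/2})$ |
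| FRSD-$d$ | $dp+n$ | $p+n$ | $O(K^{1/d})$ |
| Any label-free method (1) | $dp+n$ | $p+n$ | $\Omega(K^{1/d})$ |
| FROST, tuned as in (4) | $3p+n$ | $2p+n$ | $O(\log K)$ |

*Table 1. Stationary versions as $K\to\infty$, for $n=28$ and fixed $d$, $\kappa\ge2$ and sufficiently large $\tau$. The terms $+n$ account for estimating $\pi$.*

### 2.3 Filtering Motivation

The following picture is informal and is not used in the proofs. On a single channel, light agents must follow the heavy agents and also be heard by them. If light agents amplify their messages, they drown out the heavy signal for one another. The heavy agents must therefore amplify by a factor $K$ on a whole frequency band of width about $1/T$. A stable network of filters of order $d$ can do so only on a band of width about $K^{-1/d}$.

## 3 Main Results

### 3.1 Convergence Rates

Translate the variables so that $x^*=0$. For $\lambda=1-\nu\in(0,1)$ and a horizon $N$, define
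$$|u|=\Big(\sum_{k=0}^N\lambda^{-2k}\|u(k)\|^2\Big)^{1/2}.$$
For stacked sequences, put $|u|=\max_i|u_i|$. Write $u\simeq v$ if $|u-v|$ is bounded in $N$. Constants denoted by $C$ in this subsection do not depend on $N$.

If $|r|<\lambda$, the operator $z-r$ is invertible modulo $\simeq$. Hence rational functions with all poles in $|z|<\lambda$ act as commuting operators modulo $\simeq$. If such a function $F$ is proper, causality and Parseval's identity give
$$|Fu|\le\|F\|\,|u|+C,\qquad \|F\|:=\max_{|z|=\lambda}|F(z)|.$$

**Lemma 1.** *Under Assumptions 1 and 2:*

- *(a) If $0\le t\le b\le\frac12$ and $\nu\le b/2$, then $\|(s+t)/(s+b)\|\le1+b$.*
- *(b) If $zx=Rx+r$ and $\lambda^{-\tau}\le1.1$, then $|x-\mathbf 1\pi^\top x|\le5\tau|z^{-1}r|+C$.*
- *(c) If $z\zeta=\zeta-\omega\nabla\bar f(\zeta)-\omega r$, with $0<\omega\le1/L$ and $\nu\le\omega\mu/2$, then $|\zeta|\le2|r|/\mu+C$.*

*Proof.* (a) The modulus of a real Möbius function on $|z|=\lambda$ is largest at $z=\lambda$ or $z=-\lambda$. The values there are $|t-\nu|/(b-\nu)\le1$ and $(2-\nu-t)/(2-\nu-b)\le1+b$.

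(b) Submultiplicativity gives $\|R^j-\mathbf 1\pi^\top\|_\infty\le2^{1-\lfloor j/\tau\rfloor}$. Unroll the recursion and apply the triangle inequality, using
$$\sum_{j\ge0}\lambda^{-j}2^{1-\lfloor j/\tau\rfloor}\le\frac{2.2\tau}{1-0.55}\le5\tau.$$

(c) The gradient step contracts by the factor $1-\omega\mu$. Unrolling gives the gain $\omega/(\omega\mu-\nu)\le2/\mu$. ∎

We now analyze Algorithm 1 with
$$\nu=\frac{2\omega_0\mu}5=\frac{\theta}{250d\kappa^2}.$$
Then $\lambda^{-\tau}\le1.1$ and $(1+a)^d/\lambda\le1.1$.

Since $\hat\pi_i(k)=\pi_i+O(2^{-k/\tau})$, the types change only finitely often. We restart time after the last change. Heavy agents then satisfy $n\pi_i\ge\varepsilon/10$, and light agents satisfy $n\pi_i\le\varepsilon/5$. The only property of the initial state that we use is the invariant $\sum_i\pi_iy_i=0$.

Define
$$\Lambda=\varepsilon\frac{s+a}{s+\theta}=\varepsilon+(1-\varepsilon)\frac\theta{s+\theta},\qquad\text{so that}\quad 1-\Lambda=(1-\varepsilon)\frac s{s+\theta}.$$
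Both $\|\Lambda\|$ and $\|\theta/(s+\theta)\|$ are at most $\theta/(\theta-\nu)$, whose $d$-th power is at most 2. Thus, for $0\le j\le d$,
$$\|\Lambda^j\|\le2,\qquad\|(1-\Lambda^j)/s\|\le2j/\theta,\qquad\|1-\Lambda\|\le2.\tag{5}$$

Let $\Lambda_i=1$ for heavy agents and $\Lambda_i=\Lambda$ for light agents. With the filters started at zero, put
$$Z=\sum_i\frac{\pi_i}{c_i},\qquad p_i=\frac{\pi_i}{c_iZ},\qquad\zeta=\sum_ip_i\Lambda_ix_i,\qquad\omega=\frac{\omega_0}{aZ}.$$
The light agents contribute at most $1/5$ to $aZ$. The heavy agents contribute between $\frac45(1-a)$ and 1. Therefore
$$\sum_{i\text{ light}}p_i\le\tfrac14,\qquad0.8\,\omega_0\le\omega\le1.3\,\omega_0.\tag{6}$$

Finally, let $g_i=(\pi_i/\hat\pi_i)\nabla f_i(x_i)-\nabla f_i(0)$ and
$$X=|\zeta|,\qquad Y=|x-\mathbf 1\zeta|,\qquad V=|s\zeta|,\qquad G=|g|.$$
Write $A\preceq B$ if, for every $\iota>0$, there is a $C$ such that $A\le B+\iota(X+Y)+C$ for all $N$. The error caused by estimating $\pi_i$ is $O(2^{-k/\tau})(1+\|x_i(k)\|)$, so its weighted norm is $\preceq0$. In particular,
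$$G\preceq L(X+Y).\tag{7}$$

**Lemma 2.** *We have $V\preceq3\omega_0G$ and $X\preceq4\kappa Y+4d\kappa V/\theta$.*

*Proof.* Put $\tilde y_i(k)=y_i(k-1)+\gamma\nabla f_i(0)/(n\pi_i)$. Then $e_i=s\tilde y_i$ and $\sum_i\pi_i\tilde y_i=0$. Since $1+1/c_i=1/\theta_i$, steps 3–5 read
$$\frac{u_i^0}{c_i}=-\Big(1+\frac s{\theta_i}\Big)\tilde y_i-\frac{\gamma g_i}{n\pi_i},\qquad sx_i\simeq\varepsilon^{2-d}\Lambda^{d-2}u_i^0.\tag{8}$$
For both types, $\Lambda_i(1+s/\theta_i)=1+s/a$. Apply $\pi_i\Lambda_i$ to the first identity and sum over $i$. The terms in $\tilde y$ cancel, and the second identity gives
$$s\zeta\simeq-\frac\omega n\sum_i\Psi_ig_i,\qquad\Psi_i=\Lambda^{d-2}\Lambda_i .$$
The bound on $V$ follows from (5) and (6).

Next, let $\hat g_i=\nabla f_i(\zeta)-\nabla f_i(0)$. These vectors have average $\nabla\bar f(\zeta)$, and they satisfy $|g_i-\hat g_i|\preceq LY$ and $|s\hat g_i|\le LV$. Moreover,
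$$\Psi_ig_i-\hat g_i\simeq\Psi_i(g_i-\hat g_i)-\frac{1-\Psi_i}s\,s\hat g_i .$$
Thus Lemma 1(c) applies with $|r|\preceq2LY+2dLV/\theta$. ∎

**Lemma 3.** *We have $Y\preceq14\,\omega_0G/\theta$.*

*Proof.* Let $U=|x-\mathbf 1\pi^\top x|$. We have
$$x_i-\zeta\simeq\sum_jp_j(x_i-x_j)+\sum_{j\text{ light}}p_j\Big[(1-\Lambda)(x_j-\zeta)+\frac{1-\Lambda}s\,s\zeta\Big].$$
By (5) and (6), $Y\preceq2U+Y/2+V/(2\theta)$, and so
$$Y\preceq4U+V/\theta.\tag{9}$$

To bound $U$, set
$$H_i=\frac s{s+\theta_i},\quad W=\Big(\frac{s+\theta}{s+a}\Big)^{d-2},\quad M_i=1-(1-\theta_i)H_iW,\quad\Gamma_i=\frac{\theta_i\gamma}{n\pi_i}.$$
Apply $s$ to the first identity in (8), solve for $e_i$, and use $u_i^0\simeq Wsx_i$. This gives
$$(zx-Rx)_i=sx_i+e_i\simeq sM_i(x_i-\zeta)+M_i\,s\zeta-\Gamma_iH_ig_i.\tag{10}$$
Direct calculation shows that
$$\frac{sM_i}z=\theta_iH_i+\frac{(1-\theta_i)H_i}z\,(a-\theta)\frac s{s+a}\sum_{j=0}^{d-3}\Big(\frac{s+\theta}{s+a}\Big)^j .$$
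Lemma 1(a) therefore yields $\|sM_i/z\|\le2ad$, $\|M_i/z\|\le3$ and $\|H_i/z\|\le2$.

For heavy agents, $\Gamma_i\le10\omega_0\varepsilon^{d-3}\le10\omega_0/\varepsilon$. For light agents, $\Gamma_i\le\omega_0\varepsilon^{d-1}K=\omega_0/\varepsilon$. Applying Lemma 1(b) to (10), with $80ad\tau=1$, we obtain
$$U\preceq Y/8+15\tau V+100\tau\omega_0G/\varepsilon .$$
Together with (9), this gives
$$Y\preceq(120\tau+2/\theta)V+800\tau\omega_0G/\varepsilon\le3V/\theta+5\omega_0G/\theta,$$
where the last step uses $d\ge2$. Now apply Lemma 2. ∎

**Theorem 1.** *Under Assumptions 1 and 2, for every $d\ge2$, Algorithm 1 satisfies $\|x_i(k)-x^*\|=O(\lambda^k)$ for all $i$, where*
$$\frac1{1-\lambda}=20000\,d^2\kappa^2\tau\,K^{1/d}.$$
*Its stationary version has rate $\lambda$ in the sense of Definition 2.*

*Proof.* Lemmas 2 and 3, together with (7), give
$$X+Y\preceq(70\kappa+12d\kappa)\frac{\omega_0G}\theta\preceq\frac{47d\kappa\omega_0L}\theta(X+Y)=0.47(X+Y).$$
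Hence $X+Y$ is bounded in $N$, which proves the rate for both versions.

It remains to check Definition 2(i). Suppose that the closed loop has an eigenvector whose eigenvalue has modulus greater than 1. Since $\pi^\top y$ is conserved, it vanishes on this eigenvector. The convergence just proved, applied to the real and imaginary parts, forces the $x$-component to vanish. Steps 3 and 4 then force $y,w^1,\dots,w^{d-2}$ to vanish in turn, a contradiction. ∎

With a second broadcast, the polynomial dependence on $K$ disappears.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and put $\tau'=\tau\lceil\log_2(2nK)\rceil$. With $\alpha=1/(1000n^2\kappa L\tau\tau')$, recursion (4) converges to $x^*$ with $T\le2000n^2\kappa^2\tau\tau'$.*

*Proof.* Take $\nu=\alpha\mu/2$, and omit additive constants that do not depend on $N$. The matrix $\Pi R\Pi^{-1}$ is column-stochastic. Its $\tau'$-th power differs from $\pi\mathbf 1^\top$ by $\Pi(R^{\tau'}-\mathbf 1\pi^\top)\Pi^{-1}$, whose absolute column sums are at most $1/2$. Put
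$$X=|\pi^\top x|,\quad U=|x-\mathbf 1\pi^\top x|,\quad S=|q|,\quad B=\sum_i|q_i-\pi_i\mathbf 1^\top q|,\quad G=L(X+U).$$
Lemma 1(b), and the same argument with column sums, give
$$U\le6\tau\alpha S,\qquad B\le5\tau'nL\cdot1.1(2U+\alpha S)\le\frac{0.075\,S}{n\kappa}.$$
Since $\mathbf 1^\top q=\sum_i\nabla f_i(x_i)$, we have $S\le nG+B$, and hence $S\le2nG$. It follows that $B\le0.15G/\kappa$ and $U\le0.012G/(\kappa L)$.

The sequence $\pi^\top x$ satisfies Lemma 1(c) with $\omega=n\alpha\|\pi\|^2\in[\alpha,n\alpha]$ and $|r|\le LU+B$. Therefore $X\le0.324G/L$, and so $G\le0.336G$ up to an additive constant. Thus $G$ is bounded in $N$. ∎

### 3.2 Lower Bounds

From now on $L\ge2\mu$, and the costs are scalar quadratics with $h_i\in[\mu,2\mu]$.

Once its gradient loop is closed, agent $i$ is a linear system of order $d$ from $\bar m_i$ to $m_i$. This system is strictly proper because $o_io_i'=0$. Let $P_i$ be its characteristic polynomial and $Q_i/P_i$ its transfer function. Then $P_i$ is monic of degree $d$, and $\deg Q_i<d$. If agents are coupled by a real square matrix $M$ in place of $R$, the closed loop has characteristic polynomial
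$$\chi=\det\big(\operatorname{diag}(P_i)-\operatorname{diag}(Q_i)M\big).\tag{11}$$

**Lemma 4.** *In such a system, let $b_j=1$ and let all other $b_i$ vanish. Fix all curvatures except $h=h_j$. Suppose that, for every $h\in[\mu,2\mu]$, the output $x_j(k)$ from the zero state converges at rate at most $\rho<1$ to a limit $x_\infty(h)$. Then the rational function $\varrho(z)=\chi(z;2\mu)/\chi(z;\mu)$ is positive on $[1,\infty)$, and*
$$\varrho(1)=1+\mu x_\infty(\mu),\qquad|\ln\varrho(z)-\ln\varrho(1)|\le\frac{4(z-1)}{1-\rho}\quad(z\ge1).$$

*Proof.* Write the $z$-transform of (1) as a linear system in the states, messages, outputs and gradients. Since $o_io_i'=0$, the instantaneous relations can be put in unit triangular form. The determinant of the system is therefore $\chi$.

The curvature $h$ occurs in exactly one entry, so $\chi$ is affine in $h$. By Cramer's rule, the transfer function from $b_j$ to $x_j$ is $\Phi_h=\partial_h\chi/\chi$. Consequently,
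$$\chi(z;h')/\chi(z;h)=1+(h'-h)\Phi_h(z).$$
The hypothesis on the step response shows that $\Phi_h$ is holomorphic in $|z|>\rho$ and that $\Phi_h(1)=x_\infty(h)$. This gives the value of $\varrho(1)$.

For $u\in[0,1]$, the function $1-u+u\varrho=\chi(\cdot\,;(1+u)\mu)/\chi(\cdot\,;\mu)$ and its reciprocal are both holomorphic in $|z|>\rho$. Hence $\varrho$ omits $(-\infty,0]$ there. In particular, it is positive on $[1,\infty)$, and $|\operatorname{Im}\ln\varrho|<3.1416$ for the principal logarithm.

Fix a real $z_0\ge1$. The function $\tanh\big((\ln\varrho(z)-\ln\varrho(z_0))/4\big)$ equals $(w-1)/(w+1)$, where $w=\sqrt{\varrho(z)/\varrho(z_0)}$ has positive real part. It therefore maps the disc $|z-z_0|<1-\rho$ into the unit disc, and it vanishes at $z_0$. Schwarz's lemma gives $|(\ln\varrho)'(z_0)|\le4/(1-\rho)$. Integrating proves the claim. ∎

We next construct networks that a label-free tuning rule cannot distinguish.

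**Definition 3.** Let $\Delta$ be odd and $m$ even. The agents are triples $(j,\sigma,u)$, with *layer* $j\in\{0,\dots,\ell\}$, sign $\sigma=\pm1$ and $u\in\mathbb Z_\Delta$. Each agent has *ports* $0,\dots,\Delta-1$. Port $q$ of layer $j$ has a weight, a target layer $j'$ and a sign $\sigma'$. Through it, agent $(j,\sigma,u)$ listens to agent $(j',\sigma\sigma',u+q)$.

For $t\in\{1,2\}^\ell$, the two networks $R(t,\pm)$ are wired as follows.

- Port 0 is the self-loop. In layer 0, port 1 targets layer 0 with sign $-1$.
- In layer $j<\ell$, the last $2t_{j+1}$ ports target layer $j+1$, half with each sign.
- In layer $j\ge1$, another $mt_j$ ports target layer $j-1$, half with each sign.
- All remaining ports target their own layer, with the sign $\pm$ of the network.

We use two families.

- **Family A($K$):** $\ell=1$, $\Delta=7$ and $m=2$, so $n=28$. Let $\delta=1/(7(2K-1))$, and note that $7\delta\le1/K$. In layer 1 all weights are $1/7$. In layer 0 the first three weights are $(1-4\delta)/3$ and the last four are $\delta$.
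- **Family B($\ell$):** $\ell\ge3$, $\Delta=85$ and $m=40$, so $n=170(\ell+1)$. All weights are $1/85$.

Let $\hat R=[\hat r_{jj'}]$ be the tridiagonal matrix of total weights between layers.

**Lemma 5.** *Within each family, all networks are strongly connected and have the same $\pi$. A label-free method assigns coefficients that depend only on the layer. Family A($K$) has $1/(n\pi_{\min})=K$ and satisfies Assumption 1 with $\tau$ an absolute constant. Family B($\ell$) satisfies Assumption 1 with $K=20^\ell$ and $\tau=O(\ell)$.*

*Proof.* Port 1 traces a cycle through all of layer 0, and every port is a bijection between layers. This gives strong connectivity.

Each block of $R$ is $\hat r_{jj'}$ times a doubly stochastic matrix. Hence $\pi$ is constant on layers, with successive ratios $\hat r_{j-1,j}/\hat r_{j,j-1}$. This ratio is $7\delta$ in Family A and $1/20$ in Family B, whatever the wiring. The statements about $K$ follow. Distinct ports lead to distinct agents, so the self-weight and the multiset of row weights also depend only on the layer.

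For the mixing time, consider the Markov chain $R$. From anywhere in layer 0, it reaches a prescribed agent of that layer in exactly $2\Delta$ steps with probability at least $\Delta^{-2\Delta}$, using ports 0 and 1.

In Family A, the chain is in layer 0 after one step with probability at least $2/7$. In Family B, its layer $j_k$ satisfies $\mathbb E\,2^{j_{k+1}}\le\frac{69}{85}\mathbb E\,2^{j_k}+\frac{20}{85}$. After $O(\ell)$ steps we have $\mathbb E\,2^{j_k}\le3/2$, so the chain is in layer 0 with probability at least $1/2$.

In both cases, some power $R^{k_0}$ with $k_0=O(\ell)$ has a column bounded below by an absolute constant $c>0$. Doeblin's bound $\|R^{k_0k}-\mathbf 1\pi^\top\|_\infty\le2(1-c)^k$ finishes the proof. ∎

We now index $P_j,Q_j$ by layer. The curvature is $\mu$ unless stated otherwise.

In $R(\mathbf 1,\pm)$, the vector equal to $\sigma$ on layer $j$ and zero elsewhere is an eigenvector, because the ports between layers have balanced signs. Its eigenvalue $\lambda_j^\pm$ is:

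| | $j=0$ | $0<j<\ell$ | $j=\ell$ |
|---|---|---|---|
| Family A | $\pm(1+2\delta)/3$ | none | $(1\pm4)/7$ |
| Family B | $\pm81/85$ | $(1\pm42)/85$ | $(1\pm44)/85$ |

For any network of either family, define
$$A_j=P_j-\hat r_{jj}Q_j,\qquad\varphi_0=0,\qquad\varphi_{j+1}=\frac{\hat r_{j+1,j}\,\hat r_{j,j+1}\,Q_j}{A_j-\varphi_jQ_j}.\tag{12}$$
Each denominator grows like $z^d$ at infinity, so these are well-defined rational functions. By Gaussian elimination, (11) with $M=\hat R$ equals $\prod_j(A_j-\varphi_jQ_j)$.

**Lemma 6.** *Suppose that a label-free method has rate $\rho$ on every network of one family. Let $J$ be the open interval with left endpoint 1 and length $|J|=(1-\rho)/(8(\ell+2))$.*

- *(a) For $z>1$ and every curvature in $[\mu,2\mu]$, we have $0<P_j-\lambda_j^\pm Q_j\le(z+1)^d$. In particular, $|Q_0|\le\frac32(z+1)^d$.*
- *(b) In every network of the family, for all but finitely many $z\in J$,*
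$$\hat r_{\ell\ell}+\varphi_\ell(z)\notin[\lambda_\ell^-,\lambda_\ell^+].$$

*Proof.* (a) Take curvatures that are constant on layers. The eigenvectors above define invariant subspaces of the closed loop, with characteristic polynomials $P_j-\lambda_j^\pm Q_j$. These polynomials are real and monic, and their roots lie in the closed unit disc by Definition 2(i). This proves the first claim. For the second, subtract the two polynomials of layer 0 and use $\lambda_0^+-\lambda_0^-\ge2/3$.

(b) Vary the curvature $h$ of layer $\ell$ only, and put
$$\varrho(z,\lambda)=\frac{P_\ell(z;2\mu)-\lambda Q_\ell(z;2\mu)}{P_\ell(z;\mu)-\lambda Q_\ell(z;\mu)}.$$

First take the network $R(\mathbf 1,\pm)$, with $b=\sigma$ on layer $\ell$ and $b=0$ elsewhere. The dynamics reduce to one agent with $M=\lambda_\ell^\pm$, and $x^*=0$. Lemma 4 gives
$$\ln\varrho(z,\lambda_\ell^\pm)<\frac1{2(\ell+2)}\qquad(z\in J).\tag{13}$$
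For $\lambda\in[\lambda_\ell^-,\lambda_\ell^+]$, the numerator and denominator of $\varrho(z,\lambda)$ are the same convex combination of their endpoint values. These values are positive by (a). Hence (13) holds on the whole interval of $\lambda$.

Now take any network of the family, with $b=1$ on layer $\ell$ and $b=0$ elsewhere. The dynamics reduce to $M=\hat R$, and $x^*=1/(\ell\mu+h)$. In the product $\prod_j(A_j-\varphi_jQ_j)$, only the last factor depends on $h$, and $\varphi_\ell$ does not. The ratio in Lemma 4 is therefore $\varrho(z,\hat r_{\ell\ell}+\varphi_\ell(z))$. For all but finitely many $z\in J$, its logarithm is at least
$$\ln\frac{\ell+2}{\ell+1}-\frac1{2(\ell+2)}\ge\frac1{2(\ell+2)}.$$
Comparison with (13) proves (b). ∎

We will use Chebyshev's classical extremal theorem: a monic polynomial $A$ of degree $d$ satisfies
$$\sup_J|A|\ge2(|J|/4)^d.\tag{14}$$

**Theorem 2.** *Let $L\ge2\mu$ and $K\ge1$. If a label-free one-broadcast method with $d$ stored vectors has rate $\rho$ on the four networks of Family A($K$), then*
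$$\frac1{1-\rho}\ge\frac{K^{1/d}}{200}.$$

*Proof.* Take $t=2$, so that $\hat r_{11}=3/7$, $\hat r_{10}=4/7$ and $\hat r_{01}=4\delta$. Lemma 6(b) gives $|\varphi_1|>2/7$, where $\varphi_1=16\delta Q_0/(7A_0)$. By Lemma 6(a) and continuity,
$$|A_0(z)|\le8\delta|Q_0(z)|\le2(z+1)^d/K\qquad(z\in J).$$
The polynomial $A_0$ is monic of degree $d$, so (14) gives $|J|\le4(2+|J|)K^{-1/d}$. Since $|J|=(1-\rho)/24\le1/24$, we obtain $1-\rho\le196K^{-1/d}$. ∎

The next theorem shows that small weights are not needed. It uses the uniform weights employed in the experiments of [1].

**Theorem 3.** *Let $L\ge2\mu$. If a label-free one-broadcast method with $d$ stored vectors has rate $\rho$ on all networks of Family B($\ell$), then*
$$\frac1{1-\rho}\ge\frac{3^{\ell/(2d)}}{65(\ell+2)},\qquad\ell=\frac n{170}-1.$$

*Proof.* We compare the two networks $R((t_1,2,\dots,2),+)$ with $t_1=1$ and $t_1=2$. Fix $z\in J$ outside the finitely many exceptional points of (12) and Lemma 6(b).

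In both networks $\hat r_{\ell\ell}=5/85$, so Lemma 6(b) gives $|85\varphi_\ell|>40$. For $2\le j<\ell$ we have $\hat r_{jj}=1/85$, so Lemma 6(a) gives $85A_j>42|Q_j|$.

For $j\ge2$, we have $\hat r_{j,j-1}\hat r_{j-1,j}=320/85^2$. Put $\psi_j=320/(85\varphi_j)$, so that $|\psi_\ell|<8$. If $\varphi_{j+1}\ne0$, then $Q_j\ne0$, and (12) gives
$$85\varphi_j=85A_j/Q_j-\psi_{j+1}\qquad(1\le j<\ell).\tag{15}$$
Backward induction shows that $|85\varphi_j|\ge32$ and $|\psi_j|\le10$ for $2\le j\le\ell$.

For $2\le j<\ell$, both networks obtain $\psi_j$ from $\psi_{j+1}$ by the same map, $\psi\mapsto320/(85A_j/Q_j-\psi)$. On $[-10,10]$ its Lipschitz constant is at most $320/32^2<1/3$. Hence the two values of $\psi_2$ differ by at most $20\cdot3^{2-\ell}$.

We can also compute this difference from the first two layers. Let $D=85(P_0-Q_0)$. We have
$$85\hat r_{11}=81-40t_1,\qquad85\varphi_1=\frac{80t_1^2Q_0}{D+2t_1Q_0}.$$
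By (15),
$$\psi_2=\frac{85P_1}{Q_1}-81+\frac{40t_1D}{D+2t_1Q_0}.$$
The difference between $t_1=2$ and $t_1=1$ is $40D^2/\big((D+2Q_0)(D+4Q_0)\big)$. Therefore
$$|D|\le\eta\,(|D|+4|Q_0|),\qquad\eta=\big(3^{2-\ell}/2\big)^{1/2}\le\tfrac12,$$
and so $|D|\le8\eta|Q_0|$. By Lemma 6(a) and continuity,
$$|P_0-Q_0|\le3^{-\ell/2}(z+1)^d\qquad(z\in J).$$
Applying (14) to the monic polynomial $P_0-Q_0$ gives $|J|\le4(2+|J|)3^{-\ell/(2d)}$. Since $|J|=(1-\rho)/(8(\ell+2))\le1/40$, the theorem follows. ∎

**Remark 1.** On Family B, Proposition 1 and Lemma 5 give $T=O(\kappa^2n^5)$ with two broadcasts. For fixed $\kappa\ge2$, Theorem 3 shows that a label-free one-broadcast method needs $d=\Omega(n/\log n)$ stored vectors to achieve polynomial $T$. By Theorem 1, this order of memory also suffices.

The two methods of [1] do not reach the bound of Theorem 2.

**Proposition 2.** *Let $L\ge2\mu$ and $\alpha,\beta>0$. If the stationary version (3) of FRSD or FRSD-CS has rate $\rho$ on all networks of Family A($K$), then $1/(1-\rho)\ge K/200$.*

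*Proof.* For an agent $i$ in layer $j$, put $\eta_j=\alpha_i\mu/\pi_i$ and $\beta_j=\alpha_i\beta$. From (3), at curvature $h$,
$$Q_j=s+\beta_jz,\qquad D_j:=P_j-Q_j=s(s+\eta_jh/\mu).$$

*FRSD.* At $h=\mu$, the constant term of $P_1-\lambda_1^+Q_1$ is $\lambda_1^+-\eta_1$. It has modulus at most 1, so $\eta_1\le2$ and $\eta_0=7\delta\eta_1\le2/K$.

For $M=\hat R$ and $z>1$, we have $\chi=D_0A_1+\hat r_{01}Q_0D_1\ge s^2A_1>0$. Doubling the curvature of layer 0 adds $s\eta_0A_1$ to $\chi$. The corresponding ratio in Lemma 4 thus satisfies $\varrho(z)\le1+\eta_0/s$ and $\varrho(1)=3/2$. At $s=(1-\rho)/20$, the lemma gives $\eta_0/s\ge\ln\frac32-\frac15\ge\frac15$. Hence $1-\rho\le100\eta_0\le200/K$.

*FRSD-CS.* By Lemma 6(a), $\beta_0=Q_0(1)\le6$, so $\beta_1=7\delta\beta_0\le6/K$. Let $\chi=P_1-\lambda_1^+Q_1$. The transfer function $\partial_h\chi/\chi$ is a nonzero multiple of $s/\chi$, and $\chi(1)\ne0$. Both roots of $\chi$ are therefore poles, and they have modulus at most $\rho$. It follows that
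$$\frac2{1-\rho}\ge\frac{\chi'(1)}{\chi(1)}=\frac{\eta_1+(1-\lambda_1^+)(1+\beta_1)}{(1-\lambda_1^+)\beta_1}\ge\frac1{\beta_1}\ge\frac K6 .\qquad∎$$

Finally, labels alone do not remove the polynomial dependence on $K$.

**Proposition 3.** *Let $L\ge2\mu$ and $K\ge1$. There are sixteen 4-agent networks, with a common $\pi$, $1/(n\pi_{\min})=K$ and $\tau=O(1)$, that have the following property. Give each agent arbitrary coefficients in (1), the same in all sixteen networks. If the method has rate $\rho$ on all of them, then $1/(1-\rho)\ge cK^{1/(4d)}/d$, where $c>0$ is an absolute constant.*

*Proof.* Let $\delta=3/(4K-1)\le1/K$, and choose $w_{12},w_{13},w_{23},w_{14}\in\{\frac18,\frac14\}$. Set $r_{ij}=r_{ji}=w_{ij}$ for $i<j\le3$, together with $r_{41}=w_{14}$ and $r_{14}=\delta w_{14}$. Put the remaining weight on the diagonal. Then $\pi\propto(1,1,1,\delta)$. Every entry of the first column is at least $1/8$, so $\tau=O(1)$.

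We first bound the local polynomials. Let $D_i=P_i-Q_i$. Each parameter $w_{ij}$ enters $R$ through a rank-one matrix, so $\chi$ is affine in each of them.

By Definition 2(i), there is an absolute constant $C\ge2$ such that $|\chi/z^{4d}-1|\le10^{-4}$ for $|z|\ge Cd$ in all sixteen networks. An affine function satisfies $F(0)=2F(\frac18)-F(\frac14)$. Hence the bound holds with $0.01$ in place of $10^{-4}$ for all $w\in\{0,\frac18,\frac14\}^4$.

At $w=0$ we have $\chi=\prod_iD_i$, so all roots of the $D_i$ lie in $|z|<Cd$. Setting a single parameter to $1/4$ multiplies this determinant by
$$1+\tfrac14\Big(\frac{Q_i}{D_i}+\frac{Q_j}{D_j}\Big)\quad(i<j\le3),\qquad\text{or}\qquad1+\tfrac14\Big(\frac{\delta Q_1}{D_1}+\frac{Q_4}{D_4}\Big).$$
The four sums in parentheses thus have modulus at most $0.09$ on $|z|=Cd$, which implies $|Q_i|\le|D_i|$ there. By the maximum principle, $|D_i|,|Q_i|\le(2Cd)^d$ on $|z|\le Cd$.

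Now fix one network. For $u,v\in\{1,2\}$, let $\chi_{uv}$ correspond to the curvatures $(u\mu,\mu,\mu,v\mu)$. Evaluate these polynomials at $z=1+(1-\rho)/400$. Setting $\delta=0$ in the first row of $R$ makes (11) block triangular. Therefore
$$|\chi_{uv}-E_uE_v'|\le\delta(C'd)^{4d}$$
for some numbers $E_u,E_v'$ and an absolute constant $C'$.

By Lemma 4, the ratios $\chi_{12}/\chi_{11}$ and $\chi_{22}/\chi_{21}$ equal $5/4$ and $6/5$ at 1. At our point $z$, the same lemma gives
$$\ln\frac{\chi_{12}\chi_{21}}{\chi_{11}\chi_{22}}\ge\ln\frac{25}{24}-0.02>0.02.$$
The corresponding cross-ratio of nonzero products $E_uE_v'$ is 1. So at least one of the four errors exceeds $10^{-3}\chi_{uv}\ge10^{-3}(z-1)^{4d}$. Thus $(z-1)^{4d}\le10^3\delta(C'd)^{4d}$, which proves the claim. ∎

**Remark 2.** Time invariance is essential to the lower bounds. A periodic schedule can send the two vectors of (4) in alternate rounds, and inner gossip loops [10] also fall outside Definition 1. The results concern the design used in implicit gradient tracking, in which one fixed linear recursion carries both the iterate and the gradient information in a single signal.

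## 4 Conclusion

For stable, label-free, linear time-invariant methods with one averaged broadcast and $d\ge2$ stored vectors, and for $\kappa\ge2$, the optimal dependence of the time constant on the imbalance is $K^{1/d}$. With the memory of FRSD this is $\sqrt K$, and it is attained by using two step sizes. No fixed amount of memory replaces the second broadcast in this class: halving the communication per iteration can increase the total communication by a factor exponential in $n$, even with uniform weights and bounded degree.

All rates here are asymptotic. We have not optimized the factor $d^2\kappa^2\tau$ in Theorem 1. For label-dependent tuning as in Proposition 3, we have only placed the optimal exponent between $1/(4d)$ and $1/d$.
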